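# A SINGLE-RECURSION PROOF OF THE LATENT OPTIMALITY ERROR BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A planner that uses a learned world model inherits the model's errors in both its actions and its predicted return distributions. The main theorem of *Offline Distributional World Model Value Iteration* controls both effects: given a sufficient action gap, the learned and true optimal policies coincide, and their return laws are close in Wasserstein distance. Its proof combines a simulation lemma, a distributional contraction argument for fixed policies, and a separate scalar contraction argument for optimal values. We prove the same theorem, with the same hypotheses and constants, by solving one inequality. The idea is to fix the distance in advance according to whether the two policies agree. We use the Wasserstein distance if they do and the difference of means if they do not. In either case, selecting optimal actions cannot enlarge the error, so one recursion bounds it. The action gap then excludes the second case.

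## 1 INTRODUCTION

World models replace the belief state of a partially observable system by a learned latent state and plan with learned dynamics. A distributional planner also predicts the law of the discounted return (Bellemare et al., 2023; Preuett et al., 2026). Anonymous (2026, Theorem 1) shows that one-step reward and transition errors $\epsilon_R$ and $\epsilon_\tau$ move the optimal return law by at most

$$e_*=\frac{\epsilon_R+\gamma L_*\epsilon_\tau}{1-\gamma}$$

in $p$-Wasserstein distance and leave the optimal actions unchanged. Here $L_*$ is a Lipschitz constant of the learned return law, and the true action gap must exceed $2e_*$.

The obstacle to a direct proof is that greedy action selection can enlarge Wasserstein distances (Bellemare et al., 2017). The existing proof therefore propagates model error over the horizon twice: in expectation to identify the policy, and in distribution to evaluate it. This raises a question: *Can one error recursion both identify the policy and bound its return law?*

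We show that it can. Our contributions are:

- We introduce an *agreement-dependent distance*, under which selecting the two models' optimal actions never enlarges their discrepancy (Section 5).
- We use it to prove the theorem at full strength with one recursion and no intermediate policy-evaluation theorem. The complete proof is in Appendix B.1.
- We note that the same proof allows the action gap to lie in either model or to be shared between them (Appendix A).

## 2 RELATED WORK

**DistRL** Bellemare et al. (2017), building on Rösler (1992), prove that distributional policy evaluation is a Wasserstein contraction and show that the optimality operator is not. Analyses of control therefore commonly treat expected values first and return laws second (Bellemare et al., 2023, Theorem 7.9; Preuett et al., 2026). Rowland et al. (2024, Appendix F.2) likewise identify the optimal policy from samples before estimating its return law. We use the standard coupling from this literature, but do not separate the two stages.

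**Model Approximation** Bounding value error by a one-step error divided by $1-\gamma$ is classical (Whitt, 1978; Müller, 1997). Gelada et al. (2019) obtain a constant of the form $e_*$ for expected values of a fixed latent policy. Subramanian et al. (2022) and Bozkurt et al. (2024) give related bounds for optimal values. Littman & Szepesvári (1996) isolate non-expansiveness of action selection as the property that Bellman contraction arguments need. The use of an action gap to turn accurate values into correct actions is also standard (see Farahmand, 2011). Our proof borrows all of these ideas. It adds a choice of distance that makes them apply to optimal return laws in one step.

**World Models** The closest work is Anonymous (2026), to which the theorem and its assumptions are due. It contains the only earlier proof of the theorem that we know of. That proof also uses quantile coupling, as well as an intermediate target made of a true transition and a learned continuation. We keep these two ingredients and derive the estimates we need directly. Section 6 compares the arguments.

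## 3 SETTING

### 3.1 TRUE AND LATENT BELIEF MDPS

Fix $p\in[1,\infty)$, a discount $\gamma\in[0,1)$, and a finite action set $\mathcal A$. In the true belief MDP, action $a$ at belief $b\in\Delta$ produces a reward and next belief $(R,B')\sim P(\cdot\mid b,a)$. The learned MDP has a metric state space $(\hat\Delta,d)$ and produces $(\hat R,\hat B')\sim\hat P(\cdot\mid\hat b,a)$. In either model the reward and next state may be dependent. An encoder $\phi:\Delta\to\hat\Delta$ links the models.

As in Anonymous (2026), all maps and kernels are measurable and the $p$-th reward moments are uniformly bounded. By Minkowski's inequality, so are the $p$-th moments of discounted returns.

### 3.2 WASSERSTEIN DISTANCE

For laws $\mu,\nu$ on $\mathbb R$ with finite $p$-th moments, $W_p(\mu,\nu)$ is the infimum of $\|X-X'\|_p$ over couplings of $X\sim\mu$ and $X'\sim\nu$. We also write $W_p(X,X')$ for this distance between laws. We use one textbook fact (Bobkov & Ledoux, 2019; see also Bellemare et al., 2017, Section 3.2). If $U$ is uniform on $(0,1)$ and $F_\mu^{-1}$ is the quantile function of $\mu$, then $F_\mu^{-1}(U)\sim\mu$ and

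$$W_p(\mu,\nu)=\big\|F_\mu^{-1}(U)-F_\nu^{-1}(U)\big\|_p. \tag{1}$$

In particular, $W_p$ obeys the triangle inequality and dominates the absolute difference of means.

### 3.3 OPTIMAL RETURNS

Let $\pi^*$ and $\hat\pi^*$ be deterministic stationary policies that maximize expected return in the two models, with ties broken in any fixed way. Denote their return laws by $\eta_P^*(b)$ and $\hat\eta^*(\hat b)$. We realize all these laws with one uniform variable $U$, independent of the transitions:

$$Z(b):=F^{-1}_{\eta_P^*(b)}(U),\qquad \hat Z(\hat b):=F^{-1}_{\hat\eta^*(\hat b)}(U).$$

These are jointly measurable in the state and $U$, since $F_\mu^{-1}(u)\le z$ exactly when $u\le\mu((-\infty,z])$.

Drawing the true transition at $(b,a)$ and the learned transition at $(\phi(b),a)$, define the action returns

$$Y(b,a):=R+\gamma Z(B'),\qquad \hat Y(b,a):=\hat R+\gamma\hat Z(\hat B').$$

Their means are the optimal action values $Q_P^*(b,a)$ and $\hat Q^*(\phi(b),a)$. The Markov property gives the Bellman equations

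$$Z(b)\overset{D}{=}Y\big(b,\pi^*(b)\big),\qquad \hat Z(\phi(b))\overset{D}{=}\hat Y\big(b,\hat\pi^*(\phi(b))\big). \tag{2}$$

The actions in (2) maximize $Q_P^*(b,\cdot)$ and $\hat Q^*(\phi(b),\cdot)$, respectively, because changing the first action cannot improve an optimal policy.

## 4 OPTIMAL RETURN LAWS UNDER LEARNED LATENT DYNAMICS

### 4.1 ASSUMPTIONS

**Assumption 1** (Lipschitz learned return law)**.** *For some finite $L_*\ge0$ and all $\hat b_1,\hat b_2\in\hat\Delta$,*

$$W_p\big(\hat\eta^*(\hat b_1),\hat\eta^*(\hat b_2)\big)\le L_*\,d(\hat b_1,\hat b_2).$$

**Assumption 2** (Joint one-step error)**.** *There are finite $\epsilon_R,\epsilon_\tau\ge0$ with the following property. For each $(b,a)$, some coupling of $(R,\phi(B'))$ drawn at $(b,a)$ with $(\hat R,\hat B')$ drawn at $(\phi(b),a)$ satisfies both*

$$\|R-\hat R\|_p\le\epsilon_R\qquad\text{and}\qquad\big\|d(\phi(B'),\hat B')\big\|_p\le\epsilon_\tau.$$

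### 4.2 ERROR BOUND

**Theorem 1.** *Latent Optimality Error Bound (Anonymous, 2026).* Let Assumptions 1 and 2 hold, and put $e_*:=(\epsilon_R+\gamma L_*\epsilon_\tau)/(1-\gamma)$. Suppose that

$$Q_P^*(b,\pi^*(b))-Q_P^*(b,a)\ge\Delta_*>2e_*\qquad\text{for all }b\in\Delta,\ a\ne\pi^*(b). \tag{3}$$

Then $\hat\pi^*\circ\phi=\pi^*$ on $\Delta$, and

$$\sup_{b\in\Delta}W_p\big(\eta_P^*(b),\hat\eta^*(\phi(b))\big)\le e_*.$$

## 5 AGREEMENT-DEPENDENT DISTANCE

An error recursion must pass from action returns to optimal state returns. In $W_p$ this step can fail, as the following variant of an example of Bellemare et al. (2017, Proposition 1) shows.

Take one state, two actions, $\gamma=0$, and $K>\epsilon>0$. The first action pays $0$ in both models. The second pays $\epsilon\pm K$ in the true model and $-\epsilon\pm K$ in the learned model, with equally likely signs. For each action, the two return laws are within $2\epsilon$. Yet the models prefer different actions, and their optimal return laws are at least $K$ apart.

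Such a failure requires the policies to disagree, and it never occurs for means. We therefore define

$$\rho(X,X'):=\begin{cases}W_p(X,X') & \text{if }\hat\pi^*\circ\phi=\pi^*\text{ on all of }\Delta,\\[2pt] |\mathbb EX-\mathbb EX'| & \text{otherwise.}\end{cases} \tag{4}$$

This is one global choice, determined by the two given policies. It does not presuppose agreement: we bound the $\rho$-error by $e_*$ without knowing which case holds. In both cases that bound controls the action values, so the gap forces the policies to agree. Hence $\rho$ is $W_p$, and the bound already obtained is the one the theorem asserts.

## 6 DISCUSSION

Table 1 compares the two proofs, counting only what each uses for Theorem 1.

Table 1: Structure of the proofs. The earlier proof consists of Appendices B.1, B.3, and B.4 of Anonymous (2026).

| | Earlier proof | This proof |
|---|---|---|
| Error recursions solved | 2 | 1 |
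| Applications of a one-step model-error estimate | 2 | 1 |
| Passages between action-level and state-level errors | 2 | 1 |
| Intermediate theorem on fixed-policy evaluation | Required | Not required |
| Separate analysis of the learned policy run in the true model | Required | Not required |

Writing the earlier lemmas inline would not give this reduction. The scalar recursion there says nothing about return laws, and the distributional recursion concerns $\eta_P^*$ only after the policies are known to agree, so both would remain. With (4), the distinction between means and laws survives only in two short checks, for (6) and for the first term of (7) below.

The longer route has a by-product that ours omits: an evaluation bound for arbitrary fixed latent policies with Lipschitz return laws (Anonymous, 2026, Theorem 2). Like the original, our result concerns exact optimal policies and does not show that a trained model meets the assumptions.

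## 7 CONCLUSION

Policy agreement and the Wasserstein error bound both follow from the single inequality $D\le\gamma D+\epsilon_R+\gamma L_*\epsilon_\tau$, where $D$ is the worst action-return error in the agreement-dependent distance. No hypothesis is added and no constant is weakened.

## AI USE STATEMENT

An AI system developed the proof and wrote this paper. The argument has not been formally verified or independently refereed.

## REPRODUCIBILITY STATEMENT

Section 3 states the background facts used, and Section 4 states the hypotheses. Appendix B contains complete proofs, which invoke no result of Anonymous (2026).

## A ADDITIONAL THEORETICAL RESULTS

The gap enters only at the end of the proof, where a weaker condition suffices. Define the pointwise gaps

$$g(b):=Q_P^*(b,\pi^*(b))-\max_{a\ne\pi^*(b)}Q_P^*(b,a),\qquad \hat g(\hat b):=\hat Q^*(\hat b,\hat\pi^*(\hat b))-\max_{a\ne\hat\pi^*(\hat b)}\hat Q^*(\hat b,a).$$

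Both are nonnegative, and we take them to be infinite if there is only one action.

**Corollary 1.** *Shared Action Gap.* Theorem 1 remains true when (3) is replaced by the condition $g(b)+\hat g(\phi(b))>2e_*$ for all $b\in\Delta$.

In particular, a gap larger than $2e_*$ in the learned model suffices, and this condition does not involve $Q_P^*$. The corollary could also be obtained from the estimates in Anonymous (2026).

## B PROOFS

### B.1 PROOF OF THEOREM 1

**Theorem 1** (restated)**.** Under Assumptions 1 and 2 and the gap condition (3), every $b\in\Delta$ satisfies $\hat\pi^*(\phi(b))=\pi^*(b)$ and $W_p\big(\eta_P^*(b),\hat\eta^*(\phi(b))\big)\le e_*$.

*Proof.* As in (4), let $\rho$ be $W_p$ if $\hat\pi^*\circ\phi=\pi^*$, and the absolute difference of means otherwise. In both cases $\rho$ depends only on laws, obeys the triangle inequality, and satisfies

$$|\mathbb EX-\mathbb EX'|\le\rho(X,X')\le\|X-X'\|_p \tag{5}$$

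under every coupling. Put $D:=\sup_{b,a}\rho\big(Y(b,a),\hat Y(b,a)\big)$, which is finite by the moment bounds. Then

$$\rho\big(Z(b),\hat Z(\phi(b))\big)\le D\qquad\text{for all }b. \tag{6}$$

In the first case this holds because the two actions in (2) are equal. In the second it holds because $|\max_a x_a-\max_a y_a|\le\max_a|x_a-y_a|$, applied to the two models' action values.

Fix $(b,a)$, abbreviate the action returns to $Y$ and $\hat Y$, and let $Y^\circ:=R+\gamma\hat Z(\phi(B'))$. We claim that

$$\rho(Y,\hat Y)\le\rho(Y,Y^\circ)+\rho(Y^\circ,\hat Y)\le\gamma D+(\epsilon_R+\gamma L_*\epsilon_\tau). \tag{7}$$

For the first term, $Y-Y^\circ=\gamma\big(Z(B')-\hat Z(\phi(B'))\big)$. Given $B'$, (6) bounds the $L^p$ norm of this difference (first case, using (1)) or the absolute value of its mean (second case) by $\gamma D$. Averaging over $B'$ preserves the bound.

For the second term, $Y^\circ$ is a function of $(R,\phi(B'),U)$, so we may realize it on the coupling of Assumption 2, with $U$ independent. Apply (5) and Minkowski's inequality, then (1) and Assumption 1 conditionally on the coupled transitions:

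$$\begin{aligned}\rho(Y^\circ,\hat Y)&\le\|R-\hat R\|_p+\gamma\big\|\hat Z(\phi(B'))-\hat Z(\hat B')\big\|_p\\&\le\epsilon_R+\gamma L_*\big\|d(\phi(B'),\hat B')\big\|_p\le\epsilon_R+\gamma L_*\epsilon_\tau.\end{aligned}$$

Taking the supremum in (7) gives $D\le\gamma D+(1-\gamma)e_*$, so $D\le e_*$.

By (5), the two models' action values therefore differ by at most $e_*$. For any $b$, with $a^*=\pi^*(b)$ and $\hat a=\hat\pi^*(\phi(b))$,

$$Q_P^*(b,a^*)-Q_P^*(b,\hat a)\le\hat Q^*(\phi(b),a^*)-\hat Q^*(\phi(b),\hat a)+2e_*\le2e_*. \tag{8}$$

The gap condition (3) forces $\hat a=a^*$. Thus the policies agree everywhere, $\rho$ is $W_p$, and (6) with $D\le e_*$ is the required bound. □

### B.2 PROOF OF COROLLARY 1

**Corollary 1** (restated)**.** Under Assumptions 1 and 2, both conclusions of Theorem 1 hold if $g(b)+\hat g(\phi(b))>2e_*$ for all $b\in\Delta$.

*Proof.* Everything through (8) was proved without a gap condition. If $\hat a\ne a^*$ at some $b$, the first inequality of (8) gives $g(b)+\hat g(\phi(b))\le2e_*$, a contradiction. So the policies agree, $\rho=W_p$, and (6) with $D\le e_*$ gives the bound. □
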